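\documentclass[final]{siamltex}
\usepackage{amssymb}

\title{A short proof of the perturbation bounds for spectral preconditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be symmetric positive definite, and let the deflation preconditioner be built, with an exact coarse solve, from an $r$-dimensional approximation to the eigenspace of the $r$ smallest eigenvalues of $A$. Zhao bounded the nonzero eigenvalues of the preconditioned matrix in terms of the angle between the two spaces. We prove this theorem in a few lines by evaluating the quadratic form only on the span of the remaining eigenvectors, where no cross terms occur. The resulting bound implies Zhao's, is quadratic in the sine of the angle, and locates each nonzero eigenvalue. We also give short proofs of the companion bounds for the adapted deflation and coarse grid correction preconditioners, and of the bounds for an inexact coarse solve on the exact eigenspace.
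\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}

\section{Introduction}
Let $A\in\mathbb{R}^{n\times n}$ be symmetric positive definite (SPD), with eigenvalues $\lambda_1\le\cdots\le\lambda_n$. A few small eigenvalues can delay a Krylov subspace method for
$$Ax=b,$$
and spectral preconditioners are designed to move them. Such a preconditioner is built from a matrix $Z\in\mathbb{R}^{n\times r}$, $1\le r<n$, whose range $\mathcal{Z}$ is called the coarse space, and from the projection matrix
$$E=Z^TAZ.$$
The deflation, coarse grid correction and adapted deflation preconditioners \cite{Nicolaides,Tang} are, in their one-level form,
\begin{eqnarray}
P_D &=& I-AZE^{-1}Z^T,\label{de:PD}\\
P_C &=& I+ZE^{-1}Z^T,\label{de:PC}\\
P_A &=& P_D+ZE^{-1}Z^T.\label{de:PA}
\end{eqnarray}
They depend only on $\mathcal{Z}$, so we take the columns of $Z$ orthonormal. All norms are 2-norms.

Let $\mathcal{V}$ be spanned by orthonormal eigenvectors for $\lambda_1,\dots,\lambda_r$, and let $\theta$ be the largest angle between $\mathcal{Z}$ and $\mathcal{V}$. The main theorem of Zhao \cite[Theorem 3.3]{Zhao11} says that $P_DA$ has $r$ zero eigenvalues and that, if $\cos\theta\ne0$, its nonzero eigenvalues satisfy
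\begin{equation}\label{bo:ZhaoD}
\lambda_{r+1}-\epsilon_D\le\lambda(P_DA)\le\lambda_n+\eta_D,
\end{equation}
where
$$\eta_D=\lambda_n(\sin\theta+\sin^2\theta),\qquad
\epsilon_D=\eta_D+\|E^{-1}\|(\|E\|+\lambda_n)^2\tan^2\theta.$$
Theorems 3.6 and 3.7 of \cite{Zhao11} are the corresponding results for $P_A$ and $P_C$. The proof of (\ref{bo:ZhaoD}), which is retained in the later version \cite{Zhao13}, compares the perturbed and unperturbed quadratic forms on all of $\mathbb{R}^n$. It splits the test vector along $\mathcal{Z}$ and $\mathcal{Z}^\perp$ and estimates the resulting terms with a lemma on the sine and cosine of $\theta$. It then bounds the off-diagonal block of $A$ by means of a Sylvester-type identity and the inverse of a matrix of cosines.

None of these steps is needed. The minimax theorem lets us test on $\mathcal{V}^\perp$ alone. This subspace is invariant under $A$, and on it $Z^T$ has norm $\sin\theta$ by definition. The lower bound then takes a single chain of inequalities. It gives (\ref{bo:ZhaoD}) with $0$ in place of $\eta_D$ and $\lambda_{r+1}\delta^2$ in place of $\epsilon_D$, where
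\begin{equation}\label{de:delta}
\delta=\sqrt{\lambda_n\|E^{-1}\|}\,\sin\theta.
\end{equation}
The same number $\delta$ controls $P_A$ and $P_C$. Besides elementary linear algebra, we use only the Courant--Fischer theorem.

The closest later work we know is that of Kahl and Rittich \cite[Theorems 3.4 and 4.2]{KahlRittich}. They bound the eigenvalues of $P_DA$ above by $\lambda_n$, by the standard argument that we repeat below. Through a weak approximation property they obtain the lower bound
\begin{equation}\label{bo:KR}
\left(\lambda_{r+1}^{-1/2}+\lambda_1^{-1/2}\sin\theta\right)^{-2}
\end{equation}
for the nonzero eigenvalues. This bound is always positive, but it can be weaker than (\ref{bo:ZhaoD}); see section \ref{se:example}. Further perturbation bounds for deflated matrices are given by Gaul \cite{Gaul}. Asymptotic expansions are derived by Giraud and Gratton \cite{GiraudGratton} and by Diouane, G\"urol, Mouhtal and Orban \cite[Lemma 3.3]{Diouane}. The latter show, for simple eigenvalues, that deflating the eigenvectors of a nearby matrix has only a second-order effect on the remaining eigenvalues.

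The device of testing the minimax theorem on an invariant subspace is classical in Rayleigh--Ritz theory, where it gives errors of the order of a squared sine; see Knyazev \cite[Theorem 2.2.3]{Knyazev} and also \cite{AKPP,KnyazevArgentati}. The nonzero eigenvalues of $P_DA$ are the Ritz values of $A$ on $(A^{1/2}\mathcal{Z})^\perp$, so our estimate belongs to that family. Our contribution is the observation that the device applies directly to $P_DA$ and yields Zhao's theorem at once.

Section \ref{se:exact} fixes the notation and recalls the case $\mathcal{Z}=\mathcal{V}$. Section \ref{se:approx} proves the main theorem and its two companions. Section \ref{se:inexact} treats an inexact inverse of the projection matrix, and section \ref{se:example} tests the bounds on an example.

\section{Coarse space spanned by exact eigenvectors}\label{se:exact}
Let $v_1,\dots,v_n$ be orthonormal with $Av_i=\lambda_iv_i$. Put $V=(v_1,\dots,v_r)$ and $V_\perp=(v_{r+1},\dots,v_n)$, with ranges $\mathcal{V}$ and $\mathcal{V}^\perp$. Then
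$$A=V\Lambda V^T+V_\perp\Lambda_\perp V_\perp^T,$$
where $\Lambda={\rm diag}(\lambda_1,\dots,\lambda_r)$ and $\Lambda_\perp={\rm diag}(\lambda_{r+1},\dots,\lambda_n)$. A tilde marks a preconditioner built with $Z=V$. In that case $E=\Lambda$, and substitution in (\ref{de:PD})--(\ref{de:PA}) gives
$$\tilde P_DA=A-V\Lambda V^T,\qquad \tilde P_CA=A+VV^T,\qquad \tilde P_AA=A-V\Lambda V^T+VV^T.$$
Thus for $i\le r$ the eigenvalue $\lambda_i$ moves to $0$, $1+\lambda_i$ and $1$, respectively, while $\lambda_{r+1},\dots,\lambda_n$ stay fixed.

\section{Coarse space spanned by approximate eigenvectors}\label{se:approx}
Now let $Z\in\mathbb{R}^{n\times r}$ be any matrix with orthonormal columns. As in \cite{Zhao11}, the angle $\theta\in[0,\pi/2]$ is defined by $\sin\theta=\|Z^TV_\perp\|$. Hence
\begin{equation}\label{eq:angle}
\|Z^Ty\|\le\|y\|\sin\theta\qquad\mbox{for all }y\in\mathcal{V}^\perp.
\end{equation}
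For a matrix $B$ with real eigenvalues, $\lambda_k(B)$ denotes the $k$th smallest, counted with multiplicity. If $B\in\mathbb{R}^{n\times n}$ is symmetric, the Courant--Fischer theorem \cite[Section 8.1]{GolubVanLoan} states that
\begin{equation}\label{eq:CF}
\lambda_k(B)=\max_{\dim S=n-k+1}\ \min_{x\in S,\ \|x\|=1}x^TBx.
\end{equation}

\begin{theorem}\label{th:D}
The matrix $P_DA$ is symmetric positive semidefinite and has exactly $r$ zero eigenvalues. With $\delta$ as in {\rm(\ref{de:delta})}, the others satisfy
\begin{equation}\label{bo:D}
(1-\delta^2)\lambda_k\le\lambda_k(P_DA)\le\lambda_k,\qquad k=r+1,\dots,n.
\end{equation}
In particular, {\rm(\ref{bo:ZhaoD})} holds whenever $\cos\theta\ne0$.
\end{theorem}

\begin{proof}
Since $P_D^2=P_D$ and $P_DA=AP_D^T$, the matrix $P_DA=P_DAP_D^T$ is symmetric positive semidefinite. Its null space is $\mathcal{Z}$, because $P_DAx=0$ is equivalent to $x=ZE^{-1}Z^TAx$. For every $x$,
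$$x^TP_DAx=x^TAx-(Z^TAx)^TE^{-1}(Z^TAx).$$
The subtracted term is nonnegative, so (\ref{eq:CF}) gives the upper bound. If $x\in\mathcal{V}^\perp$, then $Ax\in\mathcal{V}^\perp$. By (\ref{eq:angle}) and $\|Ax\|^2\le\lambda_nx^TAx$,
$$x^TP_DAx\ \ge\ x^TAx-\|E^{-1}\|\,\|Ax\|^2\sin^2\theta\ \ge\ (1-\delta^2)\,x^TAx.$$
For $\delta\le1$ the lower bound follows on taking $S={\rm span}\{v_k,\dots,v_n\}\subseteq\mathcal{V}^\perp$ in (\ref{eq:CF}), and for $\delta>1$ it is trivial. Finally, (\ref{bo:D}) implies (\ref{bo:ZhaoD}), since $\eta_D\ge0$ and
$$\lambda_{r+1}\delta^2\le\|E^{-1}\|\lambda_n^2\sin^2\theta\le\epsilon_D.$$
\end{proof}

The proof of (\ref{bo:ZhaoD}) needs only the choice $S=\mathcal{V}^\perp$. It therefore remains valid for any choice of $r$ eigenvectors with $\|\Lambda\|\le\|\Lambda_\perp\|$, if $\lambda_{r+1}$ and $\lambda_n$ are read as the smallest and largest entries of $\Lambda_\perp$.

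We turn to $P_A$. The first assertion of the next theorem is a special case of a result of Tang, Nabben, Vuik and Erlangga \cite[Theorem 3.3]{Tang}, and we prove it directly. The second is \cite[Theorem 3.6]{Zhao11}.

\begin{theorem}\label{th:A}
The eigenvalues of $P_AA$ are $1$, repeated $r$ times, and $\lambda_k(P_DA)$ for $k=r+1,\dots,n$. In particular, if $\cos\theta\ne0$, then
$$\min\{1,\lambda_{r+1}-\epsilon_D\}\le\lambda(P_AA)\le\max\{1,\lambda_n+\eta_D\}.$$
\end{theorem}

\begin{proof}
Complete $Z$ to an orthogonal matrix $(Z,Z_\perp)$. We have $P_DAZ=0$, $P_AAZ=Z$ and $Z_\perp^TP_AA=Z_\perp^TP_DA$. In this basis $P_DA$ and $P_AA$ are therefore block upper triangular, with leading blocks $0$ and $I$ and the same trailing block. Now apply Theorem \ref{th:D}.
\end{proof}

For $P_C$ we use the textbook formula for the distance between two orthogonal projectors \cite[Theorem 2.6.1]{GolubVanLoan}. We include its proof.

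\begin{lemma}\label{le:gap}
If $W\in\mathbb{R}^{n\times r}$ has orthonormal columns, then $\|WW^T-VV^T\|=\|V_\perp^TW\|$.
\end{lemma}

\begin{proof}
Complete $W$ to an orthogonal matrix $(W,W_\perp)$. Then
$$(V,V_\perp)^T(WW^T-VV^T)(W,W_\perp)=
\left(\begin{array}{cc}0&-V^TW_\perp\\ V_\perp^TW&0\end{array}\right).$$
With $C=V^TW$, the two off-diagonal blocks have squared norms $\|I-CC^T\|$ and $\|I-C^TC\|$. These are equal because $C$ is square.
\end{proof}

Zhao notes that $P_CA$ is similar to an SPD matrix, and uses this to see that its eigenvalues are positive. The same similarity also gives the bounds of \cite[Theorem 3.7]{Zhao11}, which are the second assertion below.

\begin{theorem}\label{th:C}
The eigenvalues of $P_CA$ are real and positive, and
\begin{equation}\label{bo:C}
|\lambda_k(P_CA)-\lambda_k(\tilde P_CA)|\le\delta,\qquad k=1,\dots,n.
\end{equation}
In particular, if $\cos\theta\ne0$, then
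$$\min\{1+\lambda_1,\lambda_{r+1}\}-\epsilon_C\le\lambda(P_CA)\le\max\{1+\lambda_r,\lambda_n\}+\epsilon_C,$$
where $\epsilon_C=\frac12(\lambda_n\|E^{-1}\|+1)\tan\theta+\sin\theta+\sin^2\theta$.
\end{theorem}

\begin{proof}
The matrix $W=A^{1/2}ZE^{-1/2}$ has orthonormal columns, and $P_CA$ is similar to the SPD matrix $A^{1/2}P_CA^{1/2}=A+WW^T$. By Lemma \ref{le:gap}, this matrix differs from $\tilde P_CA=A+VV^T$ by a symmetric matrix of norm
$$\|V_\perp^TW\|=\|\Lambda_\perp^{1/2}(V_\perp^TZ)E^{-1/2}\|\le\delta.$$
So (\ref{bo:C}) follows from (\ref{eq:CF}); this step is Weyl's inequality. The eigenvalues of $\tilde P_CA$ are listed in section \ref{se:exact}, and the arithmetic--geometric mean inequality gives $\delta\le\frac12(\lambda_n\|E^{-1}\|+1)\sin\theta\le\epsilon_C$.
\end{proof}

\section{Inexact inverse of the projection matrix}\label{se:inexact}
In this section $Z=V$, so that $E=\Lambda$. Let $\bar P_D$, $\bar P_C$ and $\bar P_A$ be obtained from (\ref{de:PD})--(\ref{de:PA}) by replacing $E^{-1}$ with $H^{-1}$, where $H\in\mathbb{R}^{r\times r}$ is any invertible matrix. Following \cite[Section 4]{Zhao11}, put $\rho_1=\Lambda H^{-1}-I$, $\rho_2=H^{-1}\Lambda-I$ and
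$$\xi_D=\|\rho_1\|\,\|\Lambda\|,\qquad\xi_C=\|\rho_2\|,\qquad\xi_A=\xi_D+\xi_C.$$

\begin{theorem}\label{th:inexact}
Each of $\bar P_DA$, $\bar P_CA$ and $\bar P_AA$ has the eigenvalues $\lambda_{r+1},\dots,\lambda_n$. Each of the other $r$ eigenvalues, real or complex, lies within $\xi_D$ of $0$, within $\xi_C$ of one of $1+\lambda_1,\dots,1+\lambda_r$, and within $\xi_A$ of $1$, respectively.
\end{theorem}

\begin{proof}
In the basis $(V,V_\perp)$ the three matrices are block diagonal, with trailing block $\Lambda_\perp$ and leading blocks
$$-\rho_1\Lambda,\qquad(I+\Lambda)+\rho_2,\qquad I+(\rho_2-\rho_1\Lambda).$$
Each leading block has the form $D+F$, where $D$ is $0$, $I+\Lambda$ or $I$, and $\|F\|$ is at most $\xi_D$, $\xi_C$ or $\xi_A$. If $(D+F)x=\mu x$ with $x\in\mathbb{C}^r$ and $\|x\|=1$, then
$$\min_i|D_{ii}-\mu|\le\|(D-\mu I)x\|=\|Fx\|\le\|F\|,$$
as in the Bauer--Fike theorem \cite{BauerFike}.
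\end{proof}

When the eigenvalues are real, they therefore lie between the extreme eigenvalues of $\tilde P_DA$, $\tilde P_CA$ and $\tilde P_AA$, up to $\xi_D$, $\xi_C$ and $\xi_A$. This is the content of \cite[Theorems 4.1--4.3]{Zhao11}.

\section{An example}\label{se:example}
Take $r=1$, $a>0$, $0<\theta<\pi/2$ and
$$A={\rm diag}(a,a+1),\qquad Z=(\cos\theta,\sin\theta)^T.$$
Then $E=a+\sin^2\theta$ and $\delta^2=(a+1)\sin^2\theta/E$.

Taking the trace of $P_DA$ gives $\lambda_2(P_DA)=a(a+1)/E=\lambda_2-\delta^2$. The loss $\delta^2$ is the fraction $1/(a+1)$ of the loss $\delta^2\lambda_2$ allowed by (\ref{bo:D}). Letting $a\to0$ shows that $\delta^2$ in (\ref{bo:D}) cannot be replaced by $c\delta^2$ for any constant $c<1$.

For fixed $a$ and $\theta\to0$, the lower bounds (\ref{bo:D}), (\ref{bo:ZhaoD}) and (\ref{bo:KR}) are, in this order,
$$\lambda_2-O(\theta^2),\qquad\lambda_2-\lambda_2\theta+O(\theta^2),\qquad
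\lambda_2-2\lambda_2\sqrt{\lambda_2/\lambda_1}\,\theta+O(\theta^2).$$
Hence (\ref{bo:KR}) is here weaker than (\ref{bo:ZhaoD}) for small $\theta$.

Finally, $\tilde P_CA=(a+1)I$, and the matrix $WW^T-VV^T$ in the proof of Theorem \ref{th:C} has trace $0$ and norm $\delta$. The eigenvalues of $P_CA$ are thus $a+1\pm\delta$, and (\ref{bo:C}) holds with equality.

\section{Conclusion}
For an SPD matrix and an exact coarse solve, Zhao's bound for deflation follows from one estimate of the quadratic form on $\mathcal{V}^\perp$. The bound for adapted deflation follows from it by a triangular form, and the bound for coarse grid correction comes from comparing two orthogonal projectors. The deflation estimate is informative when $\delta<1$. For larger $\delta$ the lower bounds in both (\ref{bo:D}) and (\ref{bo:ZhaoD}) are nonpositive, whereas (\ref{bo:KR}) still gives information.

\begin{thebibliography}{99}

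\bibitem{AKPP}
{\sc M.~E. Argentati, A.~V. Knyazev, C.~C. Paige, and I.~Panayotov}, {\em Bounds on changes in Ritz values for a perturbed invariant subspace of a Hermitian matrix}, SIAM J. Matrix Anal. Appl., 30 (2008), pp.~548--559.

\bibitem{BauerFike}
{\sc F.~L. Bauer and C.~T. Fike}, {\em Norms and exclusion theorems}, Numer. Math., 2 (1960), pp.~137--141.

\bibitem{Diouane}
{\sc Y.~Diouane, S.~G\"urol, O.~Mouhtal, and D.~Orban}, {\em Deflation-based spectral preconditioning for the conjugate gradient method on perturbed systems}, arXiv:2610.28808, 2026.

\bibitem{Gaul}
{\sc A.~Gaul}, {\em Recycling Krylov Subspace Methods for Sequences of Linear Systems}, Ph.D. thesis, TU Berlin, 2014.

\bibitem{GiraudGratton}
{\sc L.~Giraud and S.~Gratton}, {\em On the sensitivity of some spectral preconditioners}, SIAM J. Matrix Anal. Appl., 27 (2006), pp.~1089--1105.

\bibitem{GolubVanLoan}
{\sc G.~H. Golub and C.~F. Van Loan}, {\em Matrix Computations}, 3rd ed., Johns Hopkins University Press, Baltimore, 1996.

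\bibitem{KahlRittich}
{\sc K.~Kahl and H.~Rittich}, {\em The deflated conjugate gradient method: Convergence, perturbation and accuracy}, arXiv:1209.1963, version of October 2016.

\bibitem{Knyazev}
{\sc A.~V. Knyazev}, {\em Computation of Eigenvalues and Eigenvectors in Mesh Problems: Algorithms and Error Estimates}, 1986 (in Russian); English translation, arXiv:2612.00465, 2026.

\bibitem{KnyazevArgentati}
{\sc A.~V. Knyazev and M.~E. Argentati}, {\em Rayleigh--Ritz majorization error bounds with applications to FEM}, arXiv:math/0701784, 2007.

\bibitem{Nicolaides}
{\sc R.~A. Nicolaides}, {\em Deflation of conjugate gradients with applications to boundary value problems}, SIAM J. Numer. Anal., 24 (1987), pp.~355--365.

\bibitem{Tang}
{\sc J.~M. Tang, R.~Nabben, C.~Vuik, and Y.~A. Erlangga}, {\em Comparison of two-level preconditioners derived from deflation, domain decomposition and multigrid methods}, J. Sci. Comput., 39 (2009), pp.~340--370.

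\bibitem{Zhao11}
{\sc T.~Zhao}, {\em A study on perturbation analysis of spectral preconditioners}, arXiv:1110.2105, 2011.

\bibitem{Zhao13}
{\sc T.~Zhao}, {\em A spectral analysis of subspace enhanced preconditioners}, arXiv:1304.2010, 2013.

\end{thebibliography}

\end{document}
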